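# On the Undecidability of Linear Iteration Bounds for Rational Linear-Constraint Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-path linear-constraint loop that has a multiphase-linear ranking function (MΦRF) stops within $O(N)$ iterations, where $N$ bounds the absolute values in its initial state. For variables that range over the rationals or the reals, termination, constant runtime and the existence of a MΦRF are now known to be decidable. We prove that the linear bound itself is undecidable in these domains. More generally, for every rational $\alpha>0$, deciding whether a loop stops within $O(N^\alpha)$ iterations is $\Sigma^0_2$-complete. This holds for a fixed number of variables, and for loops that are guaranteed to stop within $O(N^\alpha\log N)$ iterations. Hence no effectively checkable class of ranking functions, or of other witnesses, captures exactly the loops of linear runtime. For loops that have a linear ranking function, we prove that it is undecidable whether the linear bound is tight or can be improved to $O(N^{1-\varepsilon})$ for some $\varepsilon>0$. The loops that we construct are nondeterministic, use only non-strict inequalities, and have no precondition.

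## 1 Introduction

Once a loop is known to terminate, the next question is how long it can run. Cost analyzers usually answer by extracting an *iteration bound* from a ranking function. One would like to know how far this approach can go: whether some class of ranking functions accounts for all loops of a given complexity, and whether the resulting bounds can be made tight.

We study these questions for *single-path linear-constraint loops* (SLC loops), in which an iteration is described by one conjunction of linear inequalities between the current values and the next, primed, values. Variables range over the rationals or the reals, and any state may be initial. The *runtime* is the largest number of iterations from a state whose components have absolute value at most $N$. Here is an example:

$$\mathtt{while}\ (-y\le x\le z,\ z\ge0,\ u\ge0)\ \ \mathtt{do}\ \ x'=x+1,\ y'=y/2,\ z'=2z,\ u'=2u-2z. \tag{1}$$

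Its runtime is $\Theta(N^2)$, as we show in Example 3.1.

**Ranking functions and iteration bounds.** A linear ranking function (LRF) clearly implies linear runtime. Ben-Amram and Genaim [1] proved that a MΦRF [10] does too, although the variables may grow non-linearly along the way, and they deduced the same for lexicographic-linear ranking functions. Such bounds are used in cost analysis [7]. It is natural to ask for a converse: can MΦRFs be extended to a class of witnesses that a loop has *exactly* when its runtime is linear?

Related models suggest that they can. For vector addition systems with states, linear runtime is decidable and is characterized by ranking functions [4]. Linear growth is also decidable for a language of nested bounded loops [3].

**Complete solutions and complexity.** Several long-standing questions on SLC loops (see the survey [2]) have recently received positive answers. Karimov, Ouaknine and Worrell [9] proved that termination is decidable over the reals and the rationals, and gave complete classes of ranking functions. For loops with an affine update, Frohn et al. [5] decided constant runtime when the eigenvalues are real, and Genaim [6] decided the existence of a MΦRF. Zhao, Zhao and Gan [14] proved that all three problems are coNP-complete for general SLC loops over either field. They also proved undecidability results for integer variables and for loops with a precondition. To our knowledge, decidability of linear runtime over the two fields has remained open.

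We show that decidability stops at this point. The following results hold over both the rationals and the reals.

1. For every rational $\alpha>0$, it is $\Sigma^0_2$-complete to decide whether the runtime is $O(N^\alpha)$. This remains true for a fixed number of variables and under the promise that the runtime is $O(N^\alpha\log N)$ (Theorem 7.2). In particular, the converse asked for above fails for every effectively checkable class of witnesses (Corollary 7.3).
2. Given a loop together with a LRF, it is undecidable whether its runtime is $\Theta(N)$ or is $O(N^{1-\varepsilon})$ for some $\varepsilon>0$ (Theorem 7.4). Thus tight bounds cannot be computed even for loops with a MΦRF of depth one.
3. There is no gap above linear runtime. For every computable, non-decreasing and unbounded $h$, some loop has a runtime that is superlinear but $O(N\,h(N))$ (Theorem 7.5).

The difficulty is convexity. A convex combination of runs is a run, so a loop cannot keep a control variable in $\{0,1\}$. Without a precondition, it cannot initialize a simulation either. Our starting observation is that the *longest* runs are nevertheless rigid. In loop (1), for $N$ a power of 2, every run of more than $N^2$ iterations starts with $x$ within distance 1 of $-\log N$. We use this effect to initialize a clock, and the clock drives a counter machine. The simulation is only approximate, but its reliable prefix grows with $N$. The machine, in turn, controls how long the run may be.

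Some ingredients have predecessors. A clock that forces an acceleration, because a position would otherwise become negative, is used in [14]. There, integrality supplies exact control states, whereas here the control is fractional and we need a stability estimate. Excluding mixtures of states by placing the true states on a parabola is an idea of Monniaux [12], who uses a quadratic guard. We obtain the parabola by summing over many iterations. Encoding counters by negative powers is standard for hybrid systems [8], and the pair $z,u$ of loop (1) is essentially an example from [9].

Section 2 fixes the definitions. Sections 3–6 construct the loop in four parts: initialization, clock, simulation, and the effect of the simulation on the runtime. Section 7 proves the main results, and Section 8 concludes.

## 2 Preliminaries

In this section we define loops and their runtime, and recall the facts on counter machines that we need. Logarithms are to base 2, and $a_+=\max(a,0)$.

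### 2.1 Single-Path Linear-Constraint Loops

An SLC loop $\mathcal Q$ is a system $A\mathbf x+A'\mathbf x'\le\mathbf c$ with rational coefficients. A *run of length* $T$ is a sequence of states $\mathbf x(0),\dots,\mathbf x(T)$ in which each pair of consecutive states satisfies the system. Constraints without primed variables therefore hold at times $0,\dots,T-1$. A variable whose primed version is not mentioned is chosen anew in each iteration. We write $|a|\le c$ for $-c\le a\le c$, and we read inequalities involving vectors componentwise.

For a positive integer $N$, the *runtime* $\mathrm{time}_{\mathcal Q}(N)$ is the supremum of the lengths of runs with $\|\mathbf x(0)\|_\infty\le N$. This is the measure used in [1, Sect. 7], and it is non-decreasing in $N$. The condition $\mathrm{time}_{\mathcal Q}(N)\ge T$ says that a rational linear program is feasible. Hence it is decidable, and the runtime is the same over the rationals and the reals.

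A LRF is an affine function $f$ such that $f(\mathbf x)\ge0$ and $f(\mathbf x)-f(\mathbf x')\ge1$ on all transitions.

### 2.2 Counter Machines

A *machine* $M$ has a finite set of states, two counters over $\mathbb N$, an initial configuration, and a partial transition function

$$(\sigma,\iota_1,\iota_2)\mapsto(\sigma',d_1,d_2).$$

Here $\iota_k$ is 1 if counter $k$ is zero, and 0 otherwise. The number $d_k\in\{-1,0,1\}$ is added to counter $k$, and $d_k\ge0$ when $\iota_k=1$. The machine *halts* when the function is undefined.

One state $\sigma_*$ is distinguished, and $M$ *signals* whenever it is in that state. We write $\mathrm{sig}(n)$ for the number of signals among the first $\lfloor n\rfloor$ configurations.

Two-counter machines simulate Turing machines, with the input encoded in a counter [11]. Moreover, finiteness of the $i$-th recursively enumerable set is a $\Sigma^0_2$-complete property of $i$ [13]. This gives two standard facts.

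* **(F1)** Halting is undecidable, even for one fixed transition function with varying initial counters.
* **(F2)** There is a computable family of non-halting machines, differing only in their initial counters, for which signalling finitely often is $\Sigma^0_2$-complete. The $i$-th machine enumerates the $i$-th set and signals at each new element.

## 3 Initializing a Loop by Its Runtime

In this section we show how the length of a run can take the place of a precondition. We begin with the simplest instance.

**EXAMPLE 3.1.** Consider loop (1), with $N=2^L$ and a run of length $T>L+2$. Since $u(t)=2^t(u(0)-t\,z(0))$, we have $(T-1)z(0)\le N$. At time $L$ we have $y\le1$, and so $x\ge-1$. Two iterations later $z\ge x\ge1$. Hence $z(0)\ge1/(4N)$ and $T\le4N^2+1$. On the other hand, the state $(x,y,z,u)=(-L,N,1/N,N)$ starts a run of length $N^2+1$.

Finally, if $T>N^2$ then $z(0)\le1/N$. So $y$ and $z$ are both at most 1 at time $L$, which gives $|x(0)+L|\le1$.

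The variables $y$ and $z$ act as *switches*: the first turns a constraint on at time $\log N$, and the second turns one off.

From now on we fix a machine $M$ and a rational $\alpha>0$. Write $\alpha=(r+1)/e$ with positive integers $r,e$. The loop $\mathcal Q_{M,\alpha}$ is the conjunction of all constraints in Sections 3–6 whose labels begin with a letter.

We analyze it for $N=64^L$, where the integer $L$ is always assumed sufficiently large. Neither $N$ nor $L$ occurs in the loop. Unless stated otherwise, constants, and the threshold on $L$, depend only on $M$ and $\alpha$.

### 3.1 Switches

Let $(\rho_1,\rho_2,\rho_3)=(64,8,4)$, so that $\rho_j^{jL}=N$, and let $\omega=64^{2r}$. Throughout, $j$ ranges over $1,2,3$. With $E_0$ standing for $W$, we impose

$$Y_j'=Y_j/\rho_j,\quad Z_j'=\rho_j^rZ_j,\quad W'=\omega W,\quad Z_j\le W,\quad W\ge0, \tag{S1}$$

$$E_i'=\omega(E_i+E_{i-1}),\quad E_i\ge0\quad(1\le i\le e),\qquad U'=\omega U,\quad E_e\le U. \tag{S2}$$

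The *seed* of a run is $w=N^rW(0)$.

**LEMMA 3.2.** *In a run of length $T\ge1$ with $\|\mathbf x(0)\|_\infty\le N$,*

$$Y_j(t)\le\rho_j^{\,jL-t},\qquad Z_j(t)\le w\rho_j^{\,r(t-jL)},\qquad W(t)=w\,\omega^{t-L/2}.$$

*If $T>L^2$ and $w>0$, then $T=O(N^\alpha w^{-1/e})$.*

*Proof.* The displayed relations follow from (S1). By (S2),

$$\omega^{-t}E_e(t)=\sum_{i=0}^e\binom t{e-i}E_i(0)\ge\binom te W(0),$$

while $\omega^{-t}U(t)\le N$. Taking $t=T-1$ gives $w\binom{T-1}e\le N^{r+1}$. ∎

Long runs therefore have small seeds.

**Definition 3.3.** Let $\Delta$ be an integer with $0\le\Delta\le L/4$. A run is *$\Delta$-critical* if $\|\mathbf x(0)\|_\infty\le N$, its length $T$ exceeds $L^2$, and $w\le4^\Delta$. We put $\delta=(\Delta+\log L)/L$, so that $1/L\le\delta\le1$.

By Lemma 3.2, a $\Delta$-critical run satisfies

$$Y_j(t)\le1\ \ (t\ge jL),\qquad Z_j(jL-\Delta-d)\le4^{-d}\ \ (0\le d\le jL-\Delta),\qquad W(t)\le1\ \ (t\le L/4). \tag{2}$$

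### 3.2 Rulers

Next we force variables $\ell_j$ and $q_j$ to be close to $t-jL$ and $(t-jL)^2$, and a variable $\lambda$ to be at most about $1/L$. We abbreviate

$$s=2\ell_1-\ell_2,\qquad\Lambda=\ell_1-\ell_2,$$

whose intended values are $t$ and $L$. A tolerance $b$, constant along the run, will permit smaller seeds. The constraints are

$$b'=b,\quad b\ge0,\quad\ell_j'=\ell_j+1,\quad q_j'=q_j+2\ell_j+1,\quad m_j'\le m_j+1,\quad f_j'\le f_j+2m_j+1, \tag{R1}$$

$$-Y_j\le\ell_j\le m_j\le b+Z_j,\qquad0\le q_j\le Y_j+f_j,\qquad f_j\le b+Z_j, \tag{R2}$$

$$\beta_j'=\beta_j,\quad X_j'=X_j/2,\quad\beta_j+2b\le s+X_j,\quad X_2\le\beta_1,\quad X_3\le\beta_2,\quad b\le\beta_3, \tag{R3}$$

$$\lambda'=\lambda,\qquad\mu'=\mu+\lambda,\qquad0\le\mu\le1+Z_1. \tag{R4}$$

**LEMMA 3.4.** *In a $\Delta$-critical run:*

1. $0\le b\le\beta_3=O(\Delta+\log\log L)$;
2. $\ell_j(0)=-jL+O(\delta L)$ *and* $q_j(0)=(jL)^2+O(\delta L^2)$, *and $\Lambda$ is constant and equal to* $L+O(\delta L)$;
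3. $\lambda L\le1+O(\delta)$;
4. $w\ge64^{-r(b+3)}$.

*Proof.* Let $J=b+1+\Delta$. By (2) and (R2), both $m_j$ and $f_j$ are at most $b+1$ at time $jL-\Delta$. By (R1), $m_j\le J$ from then until time $jL$, and so $f_j(jL)\le b+1+\Delta(2J+1)\le3J^2$. Since $Y_j(jL)\le1$, we get

$$-1\le\ell_j(jL)\le J,\qquad0\le q_j(jL)\le4J^2. \tag{3}$$

For item 1, note that $s(t)=t+2\ell_1(L)-\ell_2(2L)\le t+2b+2\Delta+3$. So (R3) gives

$$\beta_j\le t+2\Delta+3+2^{-t}X_j(0).$$

If $X_j(0)\le R$ with $1\le R\le N$, then $t=\lceil\log R\rceil$ yields $\beta_j\le\log R+2\Delta+5$. We use this three times. From $X_1(0)\le N$ we get $\beta_1\le7L$. From $X_2(0)\le\beta_1$ we get $\beta_2\le\log L+2\Delta+8$. From $X_3(0)\le\beta_2$ we get $\beta_3=O(\Delta+\log\log L)$.

It follows that $J=O(\delta L)$. Item 2 now follows from (3), because

$$\ell_j(0)=\ell_j(jL)-jL,\qquad q_j(0)=q_j(jL)-2jL\,\ell_j(jL)+(jL)^2.$$

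For item 3, take $t=L-\Delta-\lceil\log L\rceil\ge L/2$. By (2) and (R4), $\lambda t=\mu(t)-\mu(0)\le1+1/L$.

For item 4, take $t=L+\lceil b\rceil+2$, which is less than $T$ by item 1. By (3), $\ell_1(t)\ge b+1$. Hence $1\le Z_1(t)\le w\,64^{r(b+3)}$. ∎

### 3.3 The Reference Run

For lower bounds we construct one particular run, assigning its values as the variables are introduced. It has two integer parameters, $K\ge0$ and $\beta_3\ge4K^2$. In statements about this *reference run*, constants and the threshold on $L$ may also depend on these parameters. Put

$$Y_j=\rho_j^{\,jL-t},\quad Z_j=4^{-K}\rho_j^{\,r(t-jL)},\quad W=4^{-K}\omega^{t-L/2},\quad E_i=\tbinom tiW,\quad U=N\omega^t,$$

$$b=4K^2,\quad\ell_j=t-jL,\quad q_j=\ell_j^2,\quad m_j=(\ell_j)_+,\quad f_j=m_j^2,\quad\lambda=1/L,\quad\mu=t/L,$$

$$\beta_2=2^{\beta_3+2b},\qquad\beta_1=2^{\beta_2+2b},\qquad X_j=2^{\beta_j+2b-t}.$$

Thus $s=t$ and $\Lambda=L$. We shall repeatedly use the estimate

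$$W(t)\ge4^{-K}64^t\qquad(t\ge L). \tag{4}$$

**LEMMA 3.5.** *The reference values satisfy (S1), (S2) and (R1)–(R4) at all times $t\le4^{K/e}N^\alpha$.*

*Proof.* The updates hold by inspection. We have $Z_j\le W$ because the two start equal and $W$ grows faster. The inequality $E_e\le U$ reads $\binom te\le4^KN^{r+1}$, which holds in the stated range.

For integers $d\ge0$ we have $d\le2^d$ and $d\le d^2\le4^d$. We also have

$$d^2\le4K^2+4^{d-K}.$$

This is clear for $d\le2K$, and otherwise $d\le2(d-K)\le2^{d-K}$. These inequalities, with $d=|t-jL|$, give (R2).

The constraints (R3) follow from the choice of $\beta_1,\beta_2$ and from $a-t\le2^{a-t}$, with $a=\beta_j+2b$. Finally, (R4) is clear for $t\le L$. For $t=L+d$ it follows from $d/L\le4^{d-K}$, which holds once $L\ge4^K$. ∎

## 4 A Clock with Fractional Control

In this section we force four variables to take turns at being almost 1, for $L$ iterations each. For $\nu\ge0$, *quarter $\nu$* consists of the times $\nu L\le t<(\nu+1)L$.

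Let $i$ range over the integers modulo 4, and abbreviate

$$a_i=3p_i+p_{i+1}+p_{i+2}-5p_{i+3}.$$

We regard $a_i$ as the acceleration of a particle with velocity $V_i$ and position $G_i$:

$$p_i\ge0,\quad\sum_ip_i=1,\quad V_i'=V_i+a_i,\quad G_i'=G_i+V_i+\tfrac12a_i,\quad G_i\ge0,\quad H'=H+p_0-p_2. \tag{C1}$$

The reference values are marked by a star in this section. In quarter $\nu$, let $p_i^*=1$ for $i\equiv\nu$, and $p_i^*=0$ otherwise. At time $\nu L+\tau$, for $0\le\tau\le L$, let

| $(\nu-i)\bmod4$ | $a_i^*$ (for $\tau<L$) | $V_i^*$ | $G_i^*$ |
|---|---|---|---|
| 0 | $3$ | $-3(L-\tau)$ | $\frac32(L-\tau)^2$ |
| 1 | $1$ | $\tau$ | $\frac12\tau^2$ |
| 2 | $1$ | $L+\tau$ | $\frac12(L+\tau)^2$ |
| 3 | $-5$ | $2L-5\tau$ | $2L^2+2L\tau-\frac52\tau^2$ |

Let $H^*$ equal $\tau$, $L$, $L-\tau$ and $0$ for $\nu\equiv0,1,2,3$, respectively. The formulas agree at the ends of the quarters, and they satisfy (C1). In its own quarter, particle $i$ brakes as hard as possible and only just avoids a negative position.

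For $0\le t\le L$, each $G_i^*$ is a fixed quadratic form in $(t,L)$, and each $V_i^*$ is a fixed linear form. The three forms $(t-jL)^2$ are a basis of the quadratic forms, and $t-L$, $t-2L$ are a basis of the linear ones. Hence there are rational linear combinations $\widehat G_i$ of the $q_j$, and $\widehat V_i$ of the $\ell_j$, whose reference values are $G_i^*$ and $V_i^*$ for $0\le t\le L$. Their coefficients do not depend on $L$. We impose

$$|G_i-\widehat G_i|\le W,\qquad|V_i-\widehat V_i|\le W,\qquad|H-s|\le W. \tag{C2}$$

The reference run satisfies (C2). The left-hand sides vanish for $t\le L$, and afterwards they are $O(t^2)$, so (4) applies.

**LEMMA 4.1.** *There is a constant $C\ge1$ with the following property. Consider a $\Delta$-critical run and an integer $n\ge1$ with $4nL<T$, and put $\varepsilon_n=C^n\delta^{16^{-n}}$. Then*

$$\sum_{t\text{ in quarter }\nu}\bigl(1-p_{\nu\bmod4}(t)\bigr)\le\varepsilon_nL\quad(\nu<4n),\qquad|H(\nu L)-H^*(\nu L)|\le\varepsilon_nL\quad(\nu\le4n).$$

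*Proof.* Write the displayed sum as $\kappa_\nu L$. Let $\theta_\nu$ be the largest of the numbers

$$|G_i-G_i^*|/L^2,\qquad|V_i-V_i^*|/L,\qquad|H-H^*|/L$$

at time $\nu L$. By (C2), the bound $W(0)\le1$ and Lemma 3.4, we have $\theta_0\le C_0\delta$ for a constant $C_0\ge1$.

For every $i$, the updates give

$$G_i((\nu+1)L)=G_i(\nu L)+L\,V_i(\nu L)+\sum_{\tau=0}^{L-1}\bigl(L-\tau-\tfrac12\bigr)a_i(\nu L+\tau). \tag{5}$$

Take $i\equiv\nu$, and subtract the same identity for the reference run. In this quarter $a_i\le3-2(1-p_i)$ and $a_i^*=3$. At its end $G_i\ge0=G_i^*$. Therefore

$$\sum_{\tau=0}^{L-1}\bigl(L-\tau-\tfrac12\bigr)\bigl(1-p_i(\nu L+\tau)\bigr)\le\theta_\nu L^2.$$

The left-hand side equals $\int_0^L(L-\tau)\phi(\tau)\,d\tau$, where $\phi$ is a step function with values in $[0,1]$ and integral $\kappa_\nu L$. Such an integral is smallest when $\phi$ is the indicator of a final interval, so it is at least $(\kappa_\nu L)^2/2$. Hence $\kappa_\nu\le\sqrt{2\theta_\nu}$.

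In quarter $\nu$, each of the four accelerations, and the increment of $H$, differs from its reference value by at most $8(1-p_{\nu\bmod4})$. Using (5) for the positions, we obtain

$$\theta_{\nu+1}\le2\theta_\nu+8\kappa_\nu\le2\theta_\nu+12\sqrt{\theta_\nu}.$$

Since $\delta\le1$, induction gives $\theta_\nu\le C_0\,14^\nu\delta^{2^{-\nu}}$. Both claims follow. ∎

## 5 Simulating a Counter Machine

In this section we use the clock to execute one step of $M$ in every *round* of four quarters. Round $c$ begins at time $4cL$, and we number its quarters $0,1,2,3$.

### 5.1 Codes and Constraints

The *code* of a configuration is a vector with the following coordinates, all in $[0,1]$. For each state $\sigma$, the coordinate $\pi_\sigma$ is 1 if the machine is in $\sigma$, and 0 otherwise. If counter $k$ holds the value $a$, then

$$x_k=3^{-a},\qquad y_k=9^{-a},\qquad z_k=\begin{cases}1&a=0,\\0&a>0.\end{cases}$$

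We call the coordinates other than $z_1,z_2$ the *main* ones. Let $\gamma_0,\gamma_1,\dots$ be the codes of the successive configurations of $M$.

Let $\xi,\eta$ be vectors of variables indexed like codes. The names $\pi_\sigma,x_k,y_k,z_k$ refer to coordinates of $\xi$. We define a finite set $P$ of affine functions of $(\xi,\eta)$. For each triple $(\sigma,\iota_1,\iota_2)$, put

$$\chi(\xi)=(1-\pi_\sigma)+\sum_{k=1,2}\bigl(\iota_k+(1-2\iota_k)z_k\bigr).$$

This function is non-negative on the unit cube. On a code it is 0 if the configuration matches the triple, and at least 1 otherwise.

* If the transition function is undefined at the triple, put $1-\chi(\xi)$ into $P$.
* If its value is $(\sigma',d_1,d_2)$, let $F(\xi)$ consist of the indicator vector of $\sigma'$ and the values $3^{-d_k}x_k$ and $9^{-d_k}y_k$. For each main coordinate $l$, put the two functions $\pm(\eta_l-F_l(\xi))-9\chi(\xi)$ into $P$.

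Every $\varphi\in P$ is at most 9 on the unit cube, and $\varphi(\gamma_c,\gamma_{c+1})\le0$ for consecutive codes.

Codes will be stored multiplied by $L$. For an affine function $\varphi$, we therefore let $\varphi^\Lambda$ be the linear expression obtained by multiplying its constant term by $\Lambda$. For $k=1,2$ and $\varphi\in P$ we impose

$$0\le\xi\le\Lambda,\qquad2x_k-z_k\le\Lambda,\qquad|\xi-\Lambda\gamma_0|\le W, \tag{M1}$$

$$|\eta'-\eta|\le p_0,\qquad|\xi'-\xi|\le p_2,\qquad|\xi-\eta|\le H,\qquad\varphi^\Lambda(\xi,\eta)\le9(\Lambda-H). \tag{M2}$$

Thus $\eta$ moves to the next code in quarter 0, and $\xi$ follows it in quarter 2.

By (M1), a counter that is zero must be reported as zero. It remains to exclude false reports of zero, and to detect signals. For these purposes we add variables $g_1,g_2,o$ with

$$0\le g_k\le1,\qquad|g_k'-g_k|\le\lambda,\qquad0\le o\le p_0. \tag{M3}$$

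For each of the five triples $(R,i,\psi)$ in the list

$$(2-2g_k,\ 0,\ 1-2x_k+y_k+z_k),\qquad(2g_k,\ 1,\ y_k-z_k),\qquad(o,\ 0,\ \pi_{\sigma_*}),$$

we add a separate variable $A$, called a *tank*, with

$$0\le A\le\psi^\Lambda(\xi)+2,\qquad A'\le A-R+5(1-p_i). \tag{M4}$$

A tank cannot be refilled during quarter $i$, so it bounds the sum of $R$ over that quarter.

### 5.2 Correctness of the Simulation

**LEMMA 5.1.** *If $M$ does not halt, the reference run extends to a solution of (M1)–(M4). In this solution $o=1$ throughout quarter 0 of each round whose configuration signals, and $o=0$ at all other times.*

*Proof.* Round $c$ starts with $\xi=\eta=L\gamma_c$. Move $\eta$ linearly to $L\gamma_{c+1}$ in quarter 0, and move $\xi$ likewise in quarter 2. The bounds on $\eta'-\eta$ and $\xi'-\xi$ hold, and the last constraint of (M1) follows from (4). The other constraints of (M1) and (M2) hold at the multiples of $L$, since at those times either

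* $H=0$ and $\xi=\eta$, or
* $H=L$ and $(\xi,\eta)=L(\gamma_c,\gamma_{c+1})$.

They hold in between by linear interpolation.

Fix $k$, and let $u\in[0,\frac13]$ be the value of $x_k-z_k$ at $\gamma_c$. The two functions $\psi$ belonging to counter $k$ take the values $(1-u)^2$ and $u^2$ at $\gamma_c$. At time $4cL+\tau$, for $0\le\tau\le2L$, put

$$g_k=\min\bigl(1,\ (u+1-\tau/L)_+\bigr).$$

This descends from 1 to 0. Let $g_k$ return linearly to 1 during the rest of the round. Then (M3) holds. The sum of $2-2g_k$ over quarter 0 and the sum of $2g_k$ over quarter 1 are, respectively,

$$2\sum_{\tau=0}^{L-1}(\tau/L-u)_+\le L(1-u)^2,\qquad2\sum_{\tau=0}^{L-1}(u-\tau/L)_+\le Lu^2+2.$$

So for all five tanks, the sum of $R$ over quarter $i$ is at most $L\psi(\gamma_c)+2$.

Start the round with $A=L\psi(\gamma_c)+2$, and keep this value until quarter $i$. During that quarter subtract $R$ at each step, dropping to 0 on the last step. Keep $A=0$ until quarter 3, and during quarter 3 raise it linearly to $L\psi(\gamma_{c+1})+2$. On codes we have $0\le\psi\le1$, so the slope is at most $3\le5-R$. The upper bound in (M4) holds because $\xi$ moves only while $A=0$, and $\psi^\Lambda(\xi)\ge0$ along that move. ∎

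**LEMMA 5.2.** *There is a constant $C_1\ge1$ with the following property. Consider a $\Delta$-critical run and an integer $n\ge1$ with $4nL<T$, and suppose that $\gamma_0,\dots,\gamma_{n-1}$ exist. Then:*

1. $\sum_{t<4nL}o(t)\le L\bigl(\mathrm{sig}(n)+C_1^n\delta^{16^{-n}}\bigr)$;
2. *if $M$ halts at $\gamma_{n-1}$, then $C_1^n\delta^{16^{-n}}\ge1$.*

*Proof.* Let $\varepsilon_n\ge\delta$ be as in Lemma 4.1. For $c<n$, let $\zeta_c$ be $\varepsilon_n$ plus the largest difference, in absolute value, between $\xi(4cL)/L$ and $\gamma_c$ in a main coordinate. By (M1), (2) and Lemma 3.4, $\zeta_0=O(\varepsilon_n)$.

Fix a round $c$, and write $t_0=4cL$ and $\bar\xi=\xi(t_0)/L$. The constants below do not depend on $c$ or $n$.

*Tanks.* By Lemma 4.1, the sum of $p_2$ over quarters 0 and 1 is at most $2\varepsilon_nL$. So $\xi/L$ stays within $2\varepsilon_n$ of $\bar\xi$ until time $t_0+2L$. Summing the update in (M4) over quarter $i$, and using the bounds on $A$ at both ends, gives

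$$\frac1L\sum_{\text{quarter }i}R\le\psi(\bar\xi)+O(\varepsilon_n). \tag{6}$$

Outside quarter 0, the sum of $o\le p_0$ over the round is at most $3\varepsilon_nL$. Hence

$$\frac1L\sum_{\text{round }c}o\le\pi_{\sigma_*}(\gamma_c)+O(\zeta_c). \tag{7}$$

*Zero tests.* Fix $k$. Let $x$ be the $x_k$-coordinate of the true code $\gamma_c$, and let $z$ be the $z_k$-coordinate of $\bar\xi$. If $x=1$, then (M1) gives $z=1+O(\zeta_c)$.

Suppose instead that $x\le\frac13$, and let $u=g_k(t_0+L)$. By (M3) and Lemma 3.4, for $0\le\tau\le L$,

$$1-g_k(t_0+L-\tau)\ge(1-u-\tau/L)_+-O(\delta),\qquad g_k(t_0+L+\tau)\ge(u-\tau/L)_+-O(\delta).$$

Sum the first inequality over $1\le\tau\le L$ and the second over $0\le\tau<L$, and apply (6). Since the $y_k$-coordinate of $\gamma_c$ is $x^2$, we obtain

$$(1-u)^2\le(1-x)^2+z+O(\zeta_c),\qquad u^2\le x^2-z+O(\zeta_c).$$

Adding these with weights $x$ and $1-x$ gives

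$$x(1-x)+(u-x)^2\le x(1-x)-(1-2x)z+O(\zeta_c).$$

As $1-2x\ge\frac13$ and $z\ge0$, we get $z=O(\zeta_c)$. We have shown that $\bar\xi=\gamma_c+O(\zeta_c)$ in all coordinates.

*The machine step.* At time $t_0+2L$ we have $\Lambda-H=O(\varepsilon_nL)$. So (M2) gives

$$\varphi\bigl(\gamma_c,\ \eta(t_0+2L)/L\bigr)\le O(\zeta_c)\qquad(\varphi\in P).$$

Consider the triple that matches $\gamma_c$, for which $\chi(\gamma_c)=0$. If $M$ halts at $\gamma_c$, the inequality says $1\le O(\zeta_c)$. Otherwise it says that $\eta(t_0+2L)/L=\gamma_{c+1}+O(\zeta_c)$ in the main coordinates.

During quarters 2 and 3, $\eta$ moves by at most $2\varepsilon_nL$. At time $t_0+4L$ we have $|\xi-\eta|\le H\le\varepsilon_nL$. Therefore $\zeta_{c+1}=O(\zeta_c)$ whenever $c+1<n$.

It follows that $\zeta_c\le C_2^{c+1}\varepsilon_n$ for a constant $C_2$. Summing (7) over $c<n$ gives item 1, and the halting case with $c=n-1$ gives item 2. ∎

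## 6 From Signals to Iterations

In this section we tie the tolerance $b$, and with it the runtime, to the number of signals. Some care is needed. Lemma 5.2 is informative for only about $\log\log L$ rounds, and after that a run may produce signals that $M$ never gives.

We therefore let the run start with a *debt* $D$ of order $bL$, which signals repay. The outstanding debt is charged in every iteration to a *budget* $B$, which is too small to wait for false signals. The constraints are

$$D\ge0,\qquad D'\ge D-o,\qquad D'\ge D-o+b-W, \tag{D1}$$

$$v'\le v+\beta_3,\quad v\le W,\quad v\le Y_3,\qquad B'\le B+v-D,\quad-Y_3\le B\le W. \tag{D2}$$

This completes the definition of $\mathcal Q_{M,\alpha}$.

**LEMMA 6.1.** *Suppose that $M$ does not halt, and let $n=\lfloor\frac18\log\log L\rfloor$. In every $0$-critical run, $b=O(1+\mathrm{sig}(n))$.*

*Proof.* For large $L$ we have $n\ge1$ and $4nL<T$. We also have $\delta\le L^{-1/2}$ and $16^n\le\sqrt{\log L}$, so

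$$C_1^n\delta^{16^{-n}}\le(\log L)^{O(1)}\,2^{-\frac12\sqrt{\log L}}\le1.$$

By Lemma 5.2, the sum of $o$ over $t<4nL$ is at most $L(\mathrm{sig}(n)+1)$. Use the last inequality of (D1) for the first $\lfloor L/4\rfloor$ steps, where $W\le1$, and the middle one afterwards. This gives

$$D(t)\ge(b-1)\lfloor L/4\rfloor-L(\mathrm{sig}(n)+1)\qquad(L\le t<4nL). \tag{8}$$

By (D2), $v(t)\le1+\beta_3t$ and $v(t)\le4^{3L-t}$. By Lemma 3.4, $0\le\beta_3=O(n)$. Hence

$$\sum_{t<4nL}v(t)\le3L(1+3L\beta_3)+2=O(nL^2).$$

Moreover, $B(0)\le1$ and $B(4nL)\ge-1$ by (2). So $\sum_{t<4nL}D(t)=O(nL^2)$. Since $D\ge0$, one of the at least $3nL$ times in (8) has $D(t)=O(L)$. The claim follows. ∎

**LEMMA 6.2.** *Suppose that $M$ does not halt and signals at least $4K^2$ times. Then, for all sufficiently large $L$, the runtime of $\mathcal Q_{M,\alpha}$ at $N=64^L$ is at least $\lfloor4^{K/e}N^\alpha\rfloor$.*

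*Proof.* Choose $n_0\ge1$ with $\mathrm{sig}(n_0)\ge b=4K^2$, and take the reference run with $\beta_3=8n_0b$. By Lemmas 3.5 and 5.1 and the verification in Section 4, only (D1) and (D2) remain.

Put $D(0)=0$. Let $D(t+1)$ be $(D(t)-o(t)+b)_+$ for $t<L$, and $(D(t)-o(t))_+$ afterwards. Then (D1) holds, since $W\ge b$ for $t\ge L$. We have $D\le bL$ throughout, and $D=0$ from time $4n_0L$ on. Thus

$$\sum_tD(t)\le4n_0bL^2.$$

Put $v(t)=\beta_3(t-L)$ for $L\le t\le2L$, and $v(t)=0$ otherwise. Put $B(t)=\sum_{\tau<t}(v(\tau)-D(\tau))$. The updates in (D2) hold, and both $v$ and $|B|$ are $O(L^2)$. The remaining inequalities are checked as follows.

* For $t\le L$ we have $v=0$ and $B\le0$. Together with (4), this gives $v,B\le W$ at all times.
* For $t\le2L$ we have $Y_3\ge4^L$, so $v\le Y_3$ and $B\ge-Y_3$.
* For $t>2L$ we have $v=0$. Also $B\ge0$, since $\sum_tv(t)\ge\beta_3L^2/2=4n_0bL^2$.

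Finally, $Y_j(0)=U(0)=N$, and all other initial values are $O(L^2)$. So the initial state has norm $N$. ∎

## 7 Undecidability of Iteration Bounds

We first determine the runtime of the loop, and then draw the consequences. All statements hold over both the rationals and the reals.

**THEOREM 7.1.** *From a machine $M$ and a rational $\alpha>0$ one can compute an SLC loop $\mathcal Q$ with the following properties.*

1. *If $M$ halts, then $\mathrm{time}_{\mathcal Q}(N)=O(N^{\alpha-\varepsilon})$ for some $\varepsilon>0$.*
2. *If $M$ does not halt, then $\mathrm{time}_{\mathcal Q}(N)=\Omega(N^\alpha)$ and, for large $N$,*
$$\mathrm{time}_{\mathcal Q}(N)\le N^\alpha\,2^{O(1+\mathrm{sig}(\log\log\log N))}.$$
3. *If $M$ signals infinitely often, then $\mathrm{time}_{\mathcal Q}(N)/N^\alpha\to\infty$.*

*The numbers of variables and constraints do not depend on the initial counters of $M$.*

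*Proof.* Take $\mathcal Q=\mathcal Q_{M,\alpha}$. The initial counters enter only through the coefficients $\gamma_0$ in (M1).

For the lower bounds, round $N$ down to a power of 64. If $M$ does not halt and signals at least $4K^2$ times, Lemma 6.2 gives

$$\liminf_{N\to\infty}\ \mathrm{time}_{\mathcal Q}(N)/N^\alpha\ge64^{-\alpha}\,4^{K/e}.$$

With $K=0$ this is the lower bound in item 2, and with arbitrary $K$ it gives item 3.

For the upper bounds, round $N$ up to $64^L$. This changes $N$ by a bounded factor, and $L$ is at most the logarithm of the original $N$. Runs of length at most $L^2$ meet both bounds, provided $\varepsilon<\alpha$. So consider a run of length $T>L^2$, with seed $w$.

Suppose that $M$ halts at $\gamma_{n-1}$. Put

$$\delta_*=C_1^{-n16^n}\le1,\qquad\Delta=\lfloor\delta_*L/4\rfloor.$$

For large $L$ we have $\delta<\delta_*$ and $4nL<T$. By item 2 of Lemma 5.2, the run is not $\Delta$-critical, so $w>4^\Delta$. Lemma 3.2 gives

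$$T=O(N^\alpha4^{-\Delta/e})=O(N^{\alpha-\varepsilon}),\qquad\varepsilon=\delta_*/(12e)<\alpha.$$

Suppose now that $M$ does not halt. If $w>1$, then $T=O(N^\alpha)$ by Lemma 3.2. Otherwise the run is $0$-critical. Item 4 of Lemma 3.4, together with Lemma 6.1, then gives $w\ge2^{-O(1+\mathrm{sig}(n))}$ with $n\le\log\log L$. Lemma 3.2 yields the upper bound in item 2. ∎

**THEOREM 7.2.** *Let $\alpha>0$ be rational. Deciding whether an SLC loop has runtime $O(N^\alpha)$ is $\Sigma^0_2$-complete. Hardness holds for a family of loops with a fixed number of variables and constraints, all of which have runtime $O(N^\alpha\log N)$.*

*Proof.* The property says that there is an integer $c$ such that, for all $N$, we have $\mathrm{time}_{\mathcal Q}(N)\le c\lceil N^\alpha\rceil$. The last condition is decidable, so the problem is in $\Sigma^0_2$.

For hardness, apply Theorem 7.1 to the machines of (F2). The runtime is $O(N^\alpha)$ exactly when the machine signals finitely often. Since $\mathrm{sig}(n)\le n$, the runtime is always at most $N^\alpha(\log\log N)^{O(1)}$. ∎

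**Corollary 7.3.** *There is no system of finite, effectively checkable witnesses such that an SLC loop has a witness if and only if its runtime is linear. The same holds for witnesses that the runtime is not $O(N)$.*

*Proof.* The loops that have a witness form a recursively enumerable set. Neither a $\Sigma^0_2$-complete set nor its complement is recursively enumerable. ∎

Next we turn to loops for which a linear bound is already known.

**THEOREM 7.4.** *Given an SLC loop and a LRF for it, it is undecidable whether the runtime is $\Theta(N)$. This holds for a fixed number of variables, and under the promise that the runtime is otherwise $O(N^{1-\varepsilon})$ for some $\varepsilon>0$ depending on the loop.*

*Proof.* Add to $\mathcal Q=\mathcal Q_{M,1}$ a fresh variable $I$, with $I\ge0$ and $I'=I-1$. Then $I$ is a LRF, and the new runtime is $\min(\mathrm{time}_{\mathcal Q}(N),\,N+1)$. By Theorem 7.1, this is $O(N^{1-\varepsilon})$ if $M$ halts, and $\Theta(N)$ if it does not. Now use (F1). ∎

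**THEOREM 7.5.** *Let $h$ be a computable, non-decreasing and unbounded function on the positive integers. There is an SLC loop $\mathcal Q$ such that $\mathrm{time}_{\mathcal Q}(N)/N\to\infty$ and $\mathrm{time}_{\mathcal Q}(N)=O(N\,h(N))$.*

*Proof.* Let $M$ proceed in stages $i=1,2,\dots$. In stage $i$ it finds the least $n$ with $h(n)\ge2^{i^2}$, idles for at least $n$ steps, and signals once. Then $M$ signals infinitely often, and $\mathrm{sig}(N)\le\sqrt{\log h(N)}$. Apply Theorem 7.1 with $\alpha=1$, and note that $2^{O(1+\sqrt{\log h(N)})}=O(h(N))$. ∎

## 8 Conclusion

We set out to learn whether the linear iteration bound of MΦRFs can be extended to an exact, effective criterion, and whether such bounds can always be made tight. For rational and real SLC loops, both answers are negative. Termination and constant runtime are decidable for these loops, but no bound $O(N^\alpha)$ with rational $\alpha>0$ is. In particular, every sound and effective cost analysis fails to establish the linear bound for some loop that has one.

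The construction uses nondeterministic updates and fractional values, so our theorems make no claim about loops with an affine update or about integer loops. We have not tried to minimize the number of variables.

Several questions remain. The simulation is rigid only in runs whose length is close to one prescribed power of $N$. It therefore does not tell us whether one can decide that the runtime is bounded by *some* polynomial, or by $O(\log N)$. Also, Theorem 7.4 shows that the degree $\limsup_N\log\mathrm{time}_{\mathcal Q}(N)/\log N$ cannot be effectively tested for equality with 1. It leaves open whether this degree can be approximated to any given precision.
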